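# Party-List Proportionality with Ranked Ballots: Ordinal PAV and Its Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For approval ballots, Proportional Approval Voting (PAV) is the standard way to combine proportional representation with consistency. We identify its counterpart for ranked ballots. Call a rule *party-list proportional* if it respects Droop quotas whenever the supporters of each party, of any size, are spread uniformly over the rankings that put their party on top. We prove that, for all $m$ candidates and all committee sizes $k<m$, exactly one multiwinner rule is anonymous, neutral, consistent, continuous and party-list proportional, and never elects a committee that every outsider blocks. This rule, *ordinal PAV*, is an explicit committee scoring rule. It is the Borda rule for $k=1$, and it agrees with PAV when the ties in approval ballots are broken uniformly. It is also the only party-list proportional decomposable rule, and we show that decomposable rules are exactly the committee scoring rules that depend only on the sizes of solid coalitions. For $k\ge2$ and $m\ge k+3$, no OWA-based rule is party-list proportional.

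## 1 Introduction

Multiwinner elections are usually said to serve one of three goals: individual excellence, diversity, or proportional representation [8]. Committee scoring rules, under which each voter scores a committee by the positions of its members, have been proposed for all three. Faliszewski, Skowron, Slinko and Talmon [10] arranged these rules in a hierarchy and gave axioms that match two of the goals with two of its classes. Excellence leads to separable rules and diversity to representation-focused ones. They left open whether proportionality yields a characterization as well. They also introduced the class of decomposable rules, but did not characterize it.

With approval ballots the third goal is well understood. Lackner and Skowron [15] showed that symmetry, consistency, continuity and D'Hondt proportionality characterize PAV, viewed as a rule that ranks committees. With ranked ballots, the practice has been to combine the harmonic weights of PAV with a familiar single-winner scoring function. This gives OWA-based rules such as $\alpha_k$-PAV and HarmonicBorda, whose proportionality has mostly been assessed by experiment [2, 9]. We instead derive a rule from two requirements.

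The first concerns elections in which the voters support disjoint parties and, as groups, express no further opinion. That is, the supporters of a party are spread evenly over all rankings that put it on top. A party with at least $j$ candidates and more than a $j/(k+1)$ share of the voters should then get at least $j$ of the $k$ seats. The second requirement concerns all elections. An outsider *blocks* a committee if more than a $1/(k+1)$ share of the voters prefer this outsider to every member [1]. A committee blocked by every outsider is a *Condorcet loser*, and it should not win.

We first show that a committee scoring rule meeting both requirements exists. Two committees that differ in one member involve $k+1$ candidates, so they can be compared by a Plurality runoff among these candidates. We score committees by fitting all the runoff margins in the least-squares sense. The resulting rule, *ordinal PAV*, turns out to be decomposable, and it coincides with PAV on approval ballots whose ties are broken uniformly (Theorem 3.4).

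Our main result is that no other rule will do. It holds for every $m$ and $k<m$, and it does not assume that the rule uses scores or ranks the losing committees.

> **Theorem 4.1.** Ordinal PAV is the only multiwinner rule that is anonymous, neutral, consistent, continuous and party-list proportional, and never elects a Condorcet loser.

We also locate the rule in the hierarchy. A committee scoring rule is decomposable exactly if its outcome depends only on the sizes of solid coalitions (Theorem 3.1). Ordinal PAV is the only party-list proportional rule in this class. For $k\ge2$ and $m\ge k+3$, no OWA-based rule is party-list proportional, whatever its weights (Theorem 3.5). So this form of proportionality is first attained at the level of decomposable rules.

Three further results complete the picture. Ordinal PAV is the only committee scoring rule under which every Condorcet loser can be improved by replacing one member, a characterization that does not mention parties (Theorem 4.2). We determine which Thiele methods have a counterpart among committee scoring rules for all $m$ (Theorem 4.3). Finally, if groups of voters follow Luce's choice model with weights of bounded ratio, then ordinal PAV approaches maximum Nash welfare as $k$ grows (Theorem 4.4).

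Party-list proportionality is weaker than proportionality for solid coalitions, which imposes the quotas in all elections. Ordinal PAV fails that stronger axiom for $k\ge2$, as does every committee scoring rule (Proposition 2.1).

Section 2 gives the model and the axioms. Section 3 constructs the rule and places it in the hierarchy, and Section 4 contains the main characterization. Sections 5 and 6 cover related work and open problems. Two proofs are deferred to the appendix.

## 2 Multiwinner Elections and Proportionality

Throughout, we fix a set $C$ of $m$ candidates and a committee size $k$ with $1\le k<m$. We write $[t]=\{1,\dots,t\}$ and $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$. We abbreviate $(W\setminus\{a\})\cup\{b\}$ to $W-a+b$, and similarly for other sets.

### 2.1 Preliminaries

An *election* is a nonempty finite collection of voters, each with a strict ranking of $C$. The number of voters is denoted by $n$. A *committee* is a $k$-subset of $C$. A *multiwinner rule* $\mathcal R$ maps each election $E$ to a nonempty set $\mathcal R(E)$ of winning committees. We write $E+E'$ for the union of two disjoint electorates and $qE$ for $q$ copies of $E$. A rule is:

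- *anonymous* if it depends only on how many voters cast each ranking;
- *neutral* if renaming the candidates renames the winners accordingly;
- *consistent* if $\mathcal R(E+E')=\mathcal R(E)\cap\mathcal R(E')$ whenever this intersection is nonempty;
- *continuous* if for all $E,E'$ there is an integer $q\ge1$ with $\mathcal R(qE+E')\subseteq\mathcal R(E)$.

The *position* $\mathrm{pos}_v(W)$ of a committee $W$ in a vote $v$ is the set $I=\{i_1<\dots<i_k\}\subseteq[m]$ of the positions of its members. A *committee scoring function* is a real function $f$ of $I$ that is nonincreasing in each $i_t$. The *committee scoring rule* $\mathcal R_f$ elects the committees that maximize
$$\mathrm{score}_E(W)=\sum_v f(\mathrm{pos}_v(W)).$$
Every such rule has the four properties above.

Following [10], a rule is *decomposable* if it can be defined by $f(I)=\sum_t\gamma_t(i_t)$ with nonincreasing functions $\gamma_t$. It is *OWA-based* if, in addition, all $\gamma_t$ are nonnegative multiples of one function. Examples are the Chamberlin–Courant rule $\beta$-CC, with $f(I)=m-i_1$, and HarmonicBorda, with $f(I)=\sum_t(m-i_t)/t$.

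Let $J_p(I)=|I\cap[p]|$. Probabilities and expectations refer to a uniformly random position $I$, and we set
$$\pi_p(j)=\Pr(J_p=j)=\binom pj\binom{m-p}{k-j}\Big/\binom mk .$$
A *cell* is a pair $(t,p)$ with $t\in[k]$ and $t\le p\le m-k+t-1$. Equivalently, $J_p$ attains both $t-1$ and $t$. Since $i_t\le p$ holds exactly if $J_p\ge t$, the decomposable functions are those of the form
$$f(I)=\text{const}+\sum_{\text{cells }(t,p)}h(t,p)\,\mathbf 1[J_p(I)\ge t],\qquad h(t,p)\ge0. \tag{1}$$
The *cell weight* $h(t,p)=\gamma_t(p)-\gamma_t(p+1)$ is the gain from moving the $t$-th member from position $p+1$ to a vacant position $p$. In particular, it is determined by $f$.

### 2.2 Party-List Elections and Condorcet Losers

For nonempty $A\subseteq C$, let $\xi(A)$ be the election with $m!$ voters, divided equally among the rankings whose top $|A|$ candidates form the set $A$. It represents the approval ballot $A$ with ties broken uniformly. Note that $\xi(C)$ contains each ranking once.

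An election $\sum_A w_A\,\xi(A)$ with nonnegative integer weights $w_A$ is *dichotomous*. In such an election, the *Thiele method* with weights $\lambda_1,\dots,\lambda_k\ge0$ elects the committees that maximize $\sum_A w_A(\lambda_1+\dots+\lambda_{|A\cap W|})$. PAV is the case $\lambda_j=1/j$ [22]. If the sets $A$ with $w_A>0$ are pairwise disjoint, we call them *parties* and speak of a *party-list election*.

**Definition 2.1.** A rule is *party-list proportional* if the following holds in every party-list election with total weight $w=\sum_Aw_A$. Whenever $1\le j\le|A|$ and $w_A>jw/(k+1)$, each winning committee contains at least $j$ members of $A$.

For $b\notin W$, let $n_E(b,W)$ be the number of voters who rank $b$ above all members of $W$. We say that $b$ *blocks* $W$ if $n_E(b,W)>n/(k+1)$. Aziz et al. [1] call a committee *locally stable* if nobody blocks it. We use the opposite extreme.

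**Definition 2.2.** A committee $W$ is a *Condorcet loser* if every $b\notin W$ blocks it.

For $k=1$ this is the usual notion of a Condorcet loser.

### 2.3 Basic Features of Party-List Proportionality

Droop *proportionality for solid coalitions* (see [1, 7]) applies to arbitrary elections. It demands $j$ seats for any set of at least $j$ candidates that more than $jn/(k+1)$ voters rank on top. The following observation, proved in the appendix, explains why we restrict the domain.

**Proposition 2.1.** *For $k\ge2$, no committee scoring rule satisfies Droop proportionality for solid coalitions.*

We mostly use Definition 2.1 through the ties that it forces. For a $(k+1)$-set $B$ and a set $A$ that meets $B$, consider the party-list election
$$e(A,B)=|A\cap B|\,\xi(A)+\sum_{c\in B\setminus A}\xi(\{c\}).$$

**Lemma 2.2.** *If $\mathcal R$ is anonymous, neutral, continuous and party-list proportional, then every $k$-subset of $B$ wins in $e(A,B)$.*

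*Proof.* Fix a $k$-subset $W$ of $B$. Let $E'$ give weight $|P\cap W|$ to each party $P$ of $e(A,B)$. In $q\,e(A,B)+E'$ the total weight is less than $(q+1)(k+1)$, and $P$ has weight at least $(q+1)|P\cap W|$. So every winner has at least $|P\cap W|$ members in each $P$. These numbers sum to $k$, so all the bounds are equalities. By continuity, some committee with this distribution of seats wins in $e(A,B)$. Permuting candidates within parties leaves $e(A,B)$ unchanged, so $W$ wins by neutrality. ∎

## 3 Ordinal PAV and the Hierarchy of Committee Scoring Rules

We begin by giving decomposability a behavioral meaning. We then construct ordinal PAV and find its place in the hierarchy.

### 3.1 Decomposable Rules and Solid Coalitions

The *solid coalition* of a nonempty set $A$ consists of the voters whose top $|A|$ candidates form $A$. A rule is *determined by solid coalitions* if its outcome depends only on the sizes of these coalitions. In a *tail exchange*, two voters from the solid coalition of some set $A$ swap their rankings of $C\setminus A$.

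**Theorem 3.1.** *For a committee scoring rule $\mathcal R_f$, the following are equivalent: (a) it is decomposable; (b) it is determined by solid coalitions; (c) tail exchanges never change its outcome. If they hold, then $f$ itself has the form (1).*

*Proof.* A function of the form (1) can be written as $\sum_p g_p(J_p)$. The score of $W$ is then the sum, over sets $A$, of $g_{|A|}(|A\cap W|)$ times the size of the solid coalition of $A$. So (a) implies (b). Tail exchanges preserve the sizes of all solid coalitions, so (b) implies (c).

Assume (c), and write positions as binary words of length $m$ with $k$ ones. Let $XY$ and $X'Y'$ be positions such that $X$ and $X'$ have the same length and the same number of ones. Choose a committee $W$ and two rankings with the same set of top $|X|$ candidates in which $W$ has these two positions.

The election $2\xi(C)$ has two voters with these rankings, and all committees tie in it. They still tie after the two voters exchange tails. The sum of the scores of all committees depends only on $n$, so the score of $W$ has not changed. Thus
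$$f(XY)+f(X'Y')=f(XY')+f(X'Y).$$

Now fix a cell $(t,p)$ and consider $f(X10Y)-f(X01Y)$, where $X$ has length $p-1$ and contains $t-1$ ones. The identity above, with the words cut after $p-1$ letters, shows that this difference does not depend on $X$. Cutting after $p+1$ letters shows that it does not depend on $Y$. Call it $h(t,p)$; it is nonnegative by monotonicity of $f$. Every position is reached from the bottom one by raising the first member step by step, then the second, and so on. Summing the gains gives (1). ∎

### 3.2 Rules Based on Runoffs

Two $k$-sets are *adjacent* if they share $k-1$ elements. This defines the Johnson graph, whose Laplacian is
$$(L\varphi)(W)=\sum_{a\in W,\ b\notin W}\big(\varphi(W)-\varphi(W-a+b)\big).$$
The graph is connected. Hence, over $\mathbb Q$ as well as over $\mathbb R$, the kernel of $L$ consists of the constants and its range consists of the functions with sum zero. We apply $L$ both to functions of committees and to functions of positions. The two uses are related by $L\,\mathrm{score}_E(W)=\sum_v(Lf)(\mathrm{pos}_v(W))$.

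Let $s=(s_1\ge\dots\ge s_{k+1})$ be a scoring vector for $k+1$ candidates. Given adjacent committees $W$ and $W'=W-a+b$, restrict all votes to $W+b$. The *margin* $M^s_E(W,W')$ is the total $s$-score of $a$ minus that of $b$ in this runoff.

We would like the score differences of adjacent committees to match these margins. This is not always possible, because margins can form cycles. The best least-squares fit is described by the normal equations
$$L\,\mathrm{score}_E(W)=\sum_{W'\text{ adjacent to }W}M^s_E(W,W'). \tag{2}$$
The next lemma shows that their solution is monotone and decomposable.

**Lemma 3.2.** *For each nonincreasing $s$ there is a function $f^s$ of the form (1) whose scores satisfy (2) in every election.*

*Proof.* It suffices to treat a single vote, in which $W$ has position $I$. Put $\omega_r=s_r-s_{r+1}\ge0$ for $r\in[k]$.

An outsider $b$ with rank $\ell$ within $W+b$ contributes $\sum_is_i-(k+1)s_\ell$ to the right side of (2), where $s_\ell=s_{k+1}+\sum_{r\ge\ell}\omega_r$. Exactly $i_r-r$ outsiders have $\ell\le r$. So the right side equals a constant minus $(k+1)\sum_r\omega_ri_r$. Its average over all $I$ is zero, because margins are antisymmetric. Since $m-i_r=\sum_{p=1}^{m-1}\mathbf 1[J_p\ge r]$, the right side equals
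$$\sum_{p=1}^{m-1}z_p(J_p(I)),\qquad\text{where } z_p(j)=(k+1)\sum_{r=1}^k\omega_r\big(\mathbf 1[j\ge r]-\Pr(J_p\ge r)\big).$$

We solve the equation for each $p$ separately. A position with $J_p=j$ has $D_j=j(m-k-p+j)$ neighbors with $J_p=j-1$ and $U_j=(k-j)(p-j)$ neighbors with $J_p=j+1$. Counting edges gives $\pi_p(j)U_j=\pi_p(j+1)D_{j+1}$. Define
$$K_t=\sum_{j\ge t}\pi_p(j)z_p(j)=(k+1)\sum_{r=1}^k\omega_r\Pr\big(J_p\ge\max(r,t)\big)\Pr\big(J_p<\min(r,t)\big).$$
Then $K_t\ge0$, and $K_t=0$ unless $(t,p)$ is a cell. For each cell set
$$h(t,p)=\frac{K_t}{\pi_p(t)D_t}\ge0, \tag{3}$$
set $h(t,p)=0$ for all other pairs, and let $g_p(j)=\sum_{t\le j}h(t,p)$. At a position with $J_p=j$ we obtain
$$L\big(g_p(J_p)\big)=D_j\,h(j,p)-U_j\,h(j+1,p)=\frac{K_j-K_{j+1}}{\pi_p(j)}=z_p(j).$$
Hence $f^s=\sum_pg_p(J_p)$ is as required. ∎

In dichotomous elections the fit is exact.

**Lemma 3.3.** *In a dichotomous election, the difference between the $f^s$-scores of two adjacent committees equals their margin. Moreover, $\mathcal R_{f^s}$ agrees there with the Thiele method with weights*
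$$\lambda^s_j=\frac{s_1+\dots+s_j}{j}-\frac{s_{j+1}+\dots+s_{k+1}}{k+1-j}.$$
*More precisely, $\mathrm{score}_{\xi(A)}(W)=m!\,(\lambda^s_1+\dots+\lambda^s_{|A\cap W|})$ up to a term that does not depend on $W$.*

*Proof.* By linearity it suffices to consider $\xi(A)$. Let $\psi(W)=m!\,(\lambda^s_1+\dots+\lambda^s_{|A\cap W|})$. Take $W'=W-a+b$, and put $B=W+b$ and $j=|A\cap B|$. Restricted to $B$, the votes are spread uniformly over the rankings with $A\cap B$ on top. So the margin is $m!\,\lambda^s_j$ if $a\in A$ and $b\notin A$, it is $-m!\,\lambda^s_j$ in the opposite case, and it is zero otherwise. In each case it equals $\psi(W)-\psi(W')$. By (2), $L(\mathrm{score}_{\xi(A)}-\psi)=0$, so the two functions differ by a constant. ∎

### 3.3 The Ordinal PAV Rule

We now take Plurality runoffs, $s=(1,0,\dots,0)$. Formula (3) then gives the following function.

**Definition 3.1.** *Ordinal PAV* is the decomposable rule defined by
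$$f^*(I)=\sum_{t=1}^k\ \sum_{p=i_t}^{m-k}h^*(t,p),\qquad h^*(t,p)=\frac{(k+1)\,\pi_p(0)\,\Pr(J_p\ge t)}{t\,(m-k-p+t)\,\pi_p(t)}.$$

The cells with $p>m-k$ have weight zero, since $\pi_p(0)=0$ there, and all other cells have positive weight. For $k=1$ we get $h^*(1,p)=2/m$, which is the Borda rule. For $m=k+1$ only the top position matters, so we get SNTV.

For a fixed outsider $b$, the Plurality margins $M^s_E(W,W-a+b)$ with $a\in W$ sum to $n-(k+1)n_E(b,W)$. Thus (2) becomes
$$L\,\mathrm{score}_E(W)=\sum_{b\notin W}\big(n-(k+1)\,n_E(b,W)\big), \tag{4}$$
or equivalently $Lf^*(I)=m+1-(k+1)i_1$. In other words, the Laplacian of ordinal PAV is the Chamberlin–Courant score, centered and scaled.

**Theorem 3.4.** *Ordinal PAV has the following properties.*

1. *In dichotomous elections it agrees with PAV, and its winners are locally stable.*
2. *It is party-list proportional.*
3. *In every election, each Condorcet loser has an adjacent committee with a higher score. In particular, no Condorcet loser wins.*

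*Proof.* For Plurality runoffs, Lemma 3.3 gives $\lambda^s_j=1/j$. It also shows that a winner $W$ of a dichotomous election has nonnegative margins against all adjacent committees. Summing them for a fixed $b$ gives $n_E(b,W)\le n/(k+1)$. This proves the first claim.

Suppose that a party entitled to $j$ seats has fewer in $W$. Any of its unelected candidates is ranked above all of $W$ by at least a $1/j$ fraction of its supporters, and so blocks $W$. By the first claim, $W$ does not win.

Finally, (4) is negative for a Condorcet loser, so some adjacent committee has a higher score. ∎

**Example 3.1.** A club with five candidates elects two officers. After rescaling, ordinal PAV awards $21,13,6,0$ points when the better-ranked officer is in position $1,2,3,4$. It adds $3,1,0,0$ points when the other officer is in position $2,3,4,5$. The average scores given by the supporters of a party are as follows.

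| Party size | No seat | One seat | Two seats |
|---|---|---|---|
| 1 | $26/3$ | $22$ | – |
| 2 | $4$ | $52/3$ | $24$ |
| 3 | $0$ | $40/3$ | $20$ |

In each row the first seat is worth $40/3$ and the second, where available, half as much.

HarmonicBorda lacks this property. It values the first seat of a two-candidate party at $13/6$ and the second seat of a three-candidate party at $19/12$. If these parties have 40% and 60% of the voters, then HarmonicBorda gives both seats to the larger one, although the quota is one third.

### 3.4 Proportional Rules in the Hierarchy

The failure in Example 3.1 cannot be repaired by another choice of OWA weights or scoring function.

**Theorem 3.5.** *Ordinal PAV is the only decomposable rule that is party-list proportional. A party-list proportional OWA-based rule exists if and only if $k=1$ or $m\le k+2$.*

*Proof.* Let $\mathcal R_f$ be party-list proportional, with $f$ of the form (1). Put $G_p(j)=\mathbb E[f\mid J_p=j]$, so that $W$ has score $m!\,G_{|A|}(|A\cap W|)$ in $\xi(A)$. Only committees containing $c$ win in $\xi(\{c\})$, so $\kappa=G_1(1)-G_1(0)$ is positive.

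For a cell $(t,p)$, choose a $p$-set $A$ and a $(k+1)$-set $B$ with $|A\cap B|=t$. Take $a\in A\cap B$ and $b\in B\setminus A$. By Lemma 2.2, the committees $B-a$ and $B-b$ tie in $e(A,B)$. This says that
$$G_p(t)-G_p(t-1)=\kappa/t .$$
By Lemma 3.3, $f^*$ satisfies the same equations with $\kappa=1$. So for $\varphi=f-\kappa f^*$, the conditional expectation $\mathbb E[\varphi\mid J_p]$ is constant for every $p$. On the other hand, (1) lets us write $\varphi=\sum_pg_p(J_p)$. Therefore
$$\operatorname{Var}\varphi=\sum_p\operatorname{Cov}\big(\varphi,g_p(J_p)\big)=0,$$
and $f=\kappa f^*+\text{const}$. This proves the first claim.

It follows that a party-list proportional OWA-based rule exists exactly if there are nonnegative numbers $\mu_t,\delta_p$ with $h^*(t,p)=\mu_t\delta_p$ on all cells. This is clear for $k=1$. For $m\le k+2$, only the cells $(1,1)$, $(1,2)$ and $(2,2)$ can have positive weight. We then take $\mu_1=1$ and $\delta_p=h^*(1,p)$ for $p\le m-k$, choose $\mu_2$ to fit the cell $(2,2)$, and set all other factors to zero.

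Now let $k\ge2$ and $\ell=m-k\ge3$. A factorization would make $Q_p=h^*(2,p)/h^*(1,p)$ equal for $p=2$ and $p=3$. From $\pi_p(2)D_2=\pi_p(1)U_1$ we get
$$Q_p=\frac{\Pr(J_p\ge2)}{\Pr(J_p\ge1)}\cdot\frac{\ell-p+1}{(k-1)(p-1)},$$
and hence
$$Q_2=\frac{\ell-1}{2\ell+k-1},\qquad Q_3=\frac{(\ell-2)(3\ell+k-2)}{6\ell(\ell+k-2)+2(k-1)(k-2)}.$$
The last denominator is at least $(3\ell+k-2)(2\ell+k-2)$. So $Q_3\le\frac{\ell-2}{2\ell+k-2}<Q_2$, and no factorization exists. ∎

**Corollary 3.6.** *Ordinal PAV is the only committee scoring rule that is party-list proportional and determined by solid coalitions.*

## 4 Axiomatic Properties of Ordinal PAV

So far we have compared ordinal PAV only with other committee scoring rules. We now characterize it among all rules, and then study three related questions.

### 4.1 The Condorcet Loser Criterion and the Main Characterization

**Theorem 4.1.** *Ordinal PAV is the only multiwinner rule that is anonymous, neutral, consistent, continuous and party-list proportional, and never elects a Condorcet loser.*

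The plan of the proof is as follows. By (4), the Condorcet loser criterion forces the rule to ignore all information other than the ordinal PAV scores. Proportionality then determines how it compares adjacent committees. Finally, we write each election as a combination of elections in which exactly one committee loses.

*Proof.* Ordinal PAV has these properties by Theorem 3.4. Let $\mathcal R$ be any rule that has them.

We view elections as vectors in $\mathbb Q^{m!}$ and extend $\mathcal R$ to this whole space, as in Young [24]. By neutrality, all committees win in $\xi(C)$. By consistency, replicating an election or adding $\xi(C)$ to it does not change the outcome. So we can define $\mathcal R(x)=\mathcal R(\alpha x+\beta\xi(C))$, using any integers $\alpha\ge1$ and $\beta\ge0$ that make the argument an election. The extension is neutral, consistent, continuous, and invariant under positive rational scaling.

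Let $\sigma_x(W)$ be the ordinal PAV score of $W$, extended linearly in $x$; its values are rational. Define the subspace
$$N=\{x:\sigma_x\text{ is constant}\}=\{x:L\sigma_x=0\}.$$

**Step 1: If $W\in\mathcal R(x)$, then $L\sigma_x(W)\ge0$.**

Since $\xi(C)\in N$, we may assume that $x$ is an election. Add up its images under all permutations of $C$ that map $W$ to itself. In the resulting election $E$, the committee $W$ wins, by neutrality and consistency. Also, $n_E(b,W)$ is the same for all $b\notin W$, and $L\sigma_E(W)$ is a positive multiple of $L\sigma_x(W)$. If this number were negative, then $W$ would be a Condorcet loser in $E$ by (4).

**Step 2: Up to an additive constant, every rational function on committees equals $\sigma_x$ for some linear combination $x$ of the elections $\xi(A)$.**

By Lemma 3.3, $\sigma_{\xi(A)}(W)=m!\,H(|A\cap W|)+\text{const}$. For any committees $T$ and $W$,
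$$\sum_{A\subseteq T}(-1)^{|A|-1}H(|A\cap W|)=\begin{cases}1/k&\text{if }W=T,\\0&\text{otherwise.}\end{cases}$$
The first case is the identity $\sum_j(-1)^{j-1}\binom kjH(j)=1/k$. In the second, the terms cancel in pairs when we add or remove a fixed element of $T\setminus W$. So we obtain the indicator function of every committee, and the claim follows.

We note two consequences. First, $N$ and the vectors $\xi(A)$ together span $\mathbb Q^{m!}$. Second, every rational function with sum zero equals $L\sigma_x$ for some $x$.

**Step 3: If $x\in N$, then all committees win at $x$.**

Given $W$, use Step 2 to choose $y$ such that $L\sigma_y$ is negative at every committee other than $W$. By Step 1, $\mathcal R(qx+y)=\{W\}$ for all $q$. Continuity gives $W\in\mathcal R(x)$.

**Step 4: If $W\in\mathcal R(x)$ and $W'$ is adjacent to $W$, then $\sigma_x(W)\ge\sigma_x(W')$. If equality holds, then $W'\in\mathcal R(x)$.**

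Write $W'=W-a+b$ and $B=W+b$, and let $\tau$ be the transposition of $a$ and $b$. Let $\mathcal K$ be the set of vectors at which both $W$ and $W'$ win. It is a convex cone by consistency, so $S=\mathcal K-\mathcal K$ is a subspace. We observe that
$$x\in S\ \text{ and }\ W\in\mathcal R(x)\quad\text{imply}\quad W'\in\mathcal R(x). \tag{5}$$
Indeed, if $x+y'=y$ with $y,y'\in\mathcal K$, then $\mathcal R(x)\cap\mathcal R(y')$ contains $W$. It therefore equals $\mathcal R(y)$, which contains $W'$.

Let $Z=\{x:\sigma_x(W)=\sigma_x(W')\}$, which is a hyperplane by Step 2. We show that $Z\subseteq S$. The following vectors lie in both $S$ and $Z$.

(i) *The vectors in $N$.* They lie in $Z$ by definition and in $S$ by Step 3.

(ii) *The vectors $x$ with $\tau x=x$.* They lie in $Z$ by symmetry. Choose $y$ such that $L\sigma_y$ is negative outside $\{W,W'\}$. Replacing $y$ by $y+\tau y$, we may assume that $\tau y=y$. Step 1 and neutrality give $\mathcal R(y)=\{W,W'\}$. Continuity and neutrality then give $\mathcal R(qy+x)=\{W,W'\}$ for some $q$. So $x=(qy+x)-qy\in S$.

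(iii) *The elections $e(A,B)$.* This is Lemma 2.2, applied both to $\mathcal R$ and to ordinal PAV.

Let $S_0$ be the span of all these vectors, and compute modulo $S_0$. By (ii), $\xi(A)\equiv0$ whenever $A$ contains both or neither of $a$ and $b$, and $\xi(\{a\})+\xi(\{b\})\equiv0$. If $A$ contains $a$ but not $b$, then (iii) gives $|A\cap B|\,\xi(A)+\xi(\{b\})\equiv0$. The case where $A$ contains $b$ but not $a$ is symmetric.

Thus every $\xi(A)$ is congruent to a multiple of $\xi(\{a\})$. By (i) and Step 2, $S_0$ has codimension at most one. Since $S_0\subseteq Z$, we get $Z=S_0\subseteq S$. Together with (5), this proves the claim about equality.

Now suppose that $W\in\mathcal R(x)$ but $\sigma_x(W)<\sigma_x(W')$. By proportionality, $W$ is the unique winner of $\xi(W)$, both under $\mathcal R$ and under ordinal PAV. So $x+\alpha\xi(W)\in Z$ for some rational $\alpha>0$. By consistency, $W$ is the unique $\mathcal R$-winner at this vector, which contradicts (5).

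**Step 5: $\mathcal R$ is ordinal PAV.**

For each committee $T$, use Step 2 to choose $x_T$ at which all committees other than $T$ have the same score and $T$ has one point less. By Step 4, $T\notin\mathcal R(x_T)$, and every committee other than $T$ that is adjacent to a winner also wins.

The Johnson graph remains connected when $T$ is deleted, because any two neighbors $T-a+b$ and $T-a'+b'$ of $T$ are equal or adjacent to $T-a+b'$. Since $\mathcal R(x_T)$ is nonempty, it consists of all committees except $T$.

Finally, take any $x$ and let $\sigma_{\max}=\max_W\sigma_x(W)$. Comparing scores shows that
$$x=x_0+\sum_T\big(\sigma_{\max}-\sigma_x(T)\big)\,x_T\qquad\text{for some }x_0\in N.$$
All committees win at $x_0$, and each term with a positive coefficient excludes exactly its own committee $T$. By consistency, $\mathcal R(x)$ is the set of committees with score $\sigma_{\max}$. ∎

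**Remark 1.** Neither of the last two axioms can be dropped in general.

The rule $\beta$-CC maximizes the right side of (4), whose average over committees is zero. So it never elects a Condorcet loser. For $k\ge2$ and $m\ge k+2$ it is not party-list proportional, by the proof of Theorem 3.5, since its cell $(2,2)$ has weight zero.

For $k\ge2$ and $m\ge k+4$, let $\chi_i=\mathbf 1[i\in I]$ and $\varphi=(\chi_1-\chi_2)(\chi_3-\chi_4)$. All cells with $p\le4$ have positive weight, so $f^*+\varepsilon\varphi$ is a committee scoring function for small $\varepsilon>0$. We have $\mathbb E[\varphi\mid J_p]=0$ for all $p$, so its rule is party-list proportional. By Theorem 3.1 and the variance argument above, this rule is not decomposable. Hence it is not ordinal PAV.

### 4.2 Improving Condorcet Losers

Borda is the only single-winner scoring rule that never elects a Condorcet loser [12, 21]. Remark 1 shows that this criterion alone does not determine a committee scoring rule. However, for $k=1$ any two committees are adjacent, which suggests a second generalization. That one does determine the rule, with no proportionality assumption.

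**Theorem 4.2.** *Let $f$ be a committee scoring function. Suppose that, in every election, each Condorcet loser has an adjacent committee with a strictly higher $f$-score. Then $\mathcal R_f$ is ordinal PAV.*

*Proof.* Fix a committee $W$. Given a positive integer-valued function $y$ on positions, consider the election that contains each ranking $v$ exactly $y(\mathrm{pos}_v(W))$ times. It is invariant under the permutations that map $W$ to itself. So $n_E(b,W)$ is the same for all outsiders $b$, and all committees adjacent to $W$ have the same score.

By (4), $W$ is a Condorcet loser exactly if $\langle y,Lf^*\rangle<0$. It has a better adjacent committee exactly if $\langle y,Lf\rangle<0$. Both $Lf^*$ and $Lf$ have sum zero, so we may shift and rescale $y$. Hence $\langle y,Lf^*\rangle<0$ implies $\langle y,Lf\rangle<0$ for all rational $y$.

We have $Lf^*\ne0$. If $Lf$ were not a multiple of $Lf^*$, then the nonempty open set where $\langle y,Lf^*\rangle<0<\langle y,Lf\rangle$ would contain a rational point. So $Lf=\kappa Lf^*$, and the implication forces $\kappa>0$. Therefore $f=\kappa f^*+\text{const}$. ∎

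The converse is part of Theorem 3.4. Thus, within committee scoring rules, a condition on Condorcet losers already implies the harmonic weights of PAV.

### 4.3 Other Thiele Methods

Thiele methods correspond to divisor methods of apportionment, with PAV corresponding to D'Hondt [3]. Our construction shows which of them carry over to ranked ballots.

**Theorem 4.3.** *Fix $k$ and Thiele weights $\lambda_1,\dots,\lambda_k\ge0$ with $\lambda_1>0$. Put $S_j=j(k+1-j)\lambda_j$ for $j\in[k]$, and $S_0=S_{k+1}=0$. The following are equivalent.*

*(a) For every $m>k$, some committee scoring rule agrees with this Thiele method on all party-list elections.*

*(b) For every $m>k$, some decomposable rule agrees with it on all dichotomous elections.*

*(c) The sequence $S_0,\dots,S_{k+1}$ is concave.*

*Proof.* If (c) holds, then $s_j=(S_j-S_{j-1})/(k+1)$ is nonincreasing and $\lambda^s=\lambda$. Lemmas 3.2 and 3.3 give (b), which implies (a).

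Assume (a) and take $m=k+1$. The scoring function can be written as $f([k+1]\setminus\{i\})=\text{const}-s_i$, where $s$ is nonincreasing with sum zero. Its score differences are exactly the margins $M^s$. By Lemma 3.3, it agrees with the Thiele method with weights $\lambda^s$ on dichotomous elections. The election $\xi(\{c\})$ shows that $\lambda^s_1>0$.

For $|A|=j\in[k]$ and positive integers $\alpha,\beta$, consider the party-list election $\alpha\,\xi(A)+\beta\sum_{c\notin A}\xi(\{c\})$. Under the weights $\lambda$, some winner omits a member of $A$ exactly if $\alpha\lambda_j\le\beta\lambda_1$, and the same holds for $\lambda^s$. Hence $\lambda^s$ is a positive multiple of $\lambda$. Finally,
$$j(k+1-j)\lambda^s_j=(k+1)(s_1+\dots+s_j),$$
and the right side is concave in $j$ and vanishes at $j=0$ and $j=k+1$. ∎

For PAV, the sequence $S_1,\dots,S_{k+1}$ is linear, so D'Hondt lies on the boundary of what is possible. The Sainte-Laguë weights $\lambda_j=1/(2j-1)$ have $2S_k<S_{k-1}$, so they violate (c) for every $k\ge2$.

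### 4.4 Beyond Dichotomous Elections

Equation (4) gives a guarantee in every election. For a winner $W$ of ordinal PAV, the average of $n_E(b,W)$ over the outsiders is at most $n/(k+1)$. Equivalently, the average position of a voter's favorite member of $W$ is at most $(m+1)/(k+1)$.

More can be said under Luce's choice model [16]. A *Luce election with ratio $\rho$* consists of any number of groups $g$, with population shares $q_g$ and weights $u_g\colon C\to[1,\rho]$. Write $u_g(B)=\sum_{c\in B}u_g(c)$. For each $(k+1)$-set $B$, we require that the fraction of group $g$ whose favorite in $B$ is $c$ equals $u_g(c)/u_g(B)$. This holds, for instance, if the group casts rankings with exactly the Plackett–Luce frequencies.

**Theorem 4.4.** *Let $W$ be an ordinal PAV winner of a Luce election with ratio $\rho\le(k+1)/2$. Then, for every committee $T$ and every $b\notin W$,*
$$\prod_gu_g(W)^{q_g}\ \ge\ e^{-5\rho^3/k}\prod_gu_g(T)^{q_g}\qquad\text{and}\qquad n_E(b,W)\le\Big(1+\frac{6\rho^3}{k}\Big)\frac n{k+1}.$$

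The proof is in the appendix. For fixed $\rho$ and large $k$, the rule thus nearly maximizes Nash welfare and is nearly locally stable. It does so for any number of candidates, and it observes neither the groups nor their weights.

## 5 Related Work

Characterizations through consistency originate with Smith [21] and Young [24], and we borrow Young's extension of a rule to rational vectors. For ranked multiwinner elections, Debord [4] characterized $k$-Borda. Skowron, Faliszewski and Slinko [20] characterized committee scoring rules, introduced by Elkind et al. [8], among rules that rank all committees. Our starting point is the hierarchy of Faliszewski et al. [10]. They proved that prefix-monotone committee scoring rules are decomposable and that the converse fails. Theorem 3.1 supplies an exact condition, and its proof uses their device of perturbing the election that contains every ranking.

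The closest results concern approval ballots. Brill, Laslier and Skowron [3] showed that lower quota singles out PAV among Thiele methods. Lackner and Skowron [15] characterized PAV among rules that rank committees. Dong and Lederer [6] did so for rules that only output winners, using independence of losers. Deriving harmonic increments from party-list elections, as in the first part of the proof of Theorem 3.5, is an idea from this literature. Papasotiropoulos and Schierreich [19] study the computational cost of combining consistency with proportionality. These results do not say how strict rankings should be scored.

For ranked ballots, HarmonicBorda was introduced in [9], and Boratyn and Stolicki [2] compare the proportionality of OWA-based rules experimentally. The rule $\alpha_k$-PAV follows D'Hondt when the supporters of each party agree on its top $k$ candidates. That is a different domain from ours, on which we make no claim for ordinal PAV. Blocking and local stability are due to Aziz et al. [1].

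Several ingredients have single-winner ancestors. Vorsatz [23] related Borda to approval voting on dichotomous preferences. Zwicker [25] and Jiang et al. [14] describe Borda scores as the cycle-free, or least-squares, part of the pairwise margins, and we carry this idea over to the Johnson graph. Optimizing one function in order to obtain a guarantee for another, as in (4), resembles non-oblivious local search [11]. The benchmark $(m+1)/(k+1)$ was studied by Munagala, Shen and Wang [17]. Nash welfare is a standard objective in fair public decision making [5, 13]. Lemma A.1 is a standard coupling estimate, a form of positive curvature in the sense of Ollivier [18].

## 6 Conclusion

Party-list proportionality and the Condorcet loser criterion, added to the four classic axioms, determine a single multiwinner rule for ranked ballots. It extends both Borda and PAV, and its Laplacian is the Chamberlin–Courant score. It is decomposable, but for $k\ge2$ and $m\ge k+3$ it is not OWA-based.

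Several questions remain. The score of a given committee is easy to compute, and we expect winner determination to be NP-hard, but we have not proved this. We have not described the rules that arise if continuity is dropped from Theorem 4.1. It would also be useful to improve the dependence on $\rho$ in Theorem 4.4, and to compare ordinal PAV with STV on real ballots.

## References

[1] H. Aziz, E. Elkind, P. Faliszewski, M. Lackner, P. Skowron. The Condorcet principle for multiwinner elections: From shortlisting to proportionality. *IJCAI*, 2017.

[2] D. Boratyn, D. Stolicki. Allocation proportionality of OWA-based committee scoring rules. arXiv:2602.10083, 2026.

[3] M. Brill, J.-F. Laslier, P. Skowron. Multiwinner approval rules as apportionment methods. *Journal of Theoretical Politics*, 2018.

[4] B. Debord. An axiomatic characterization of Borda's $k$-choice function. *Social Choice and Welfare*, 1992.

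[5] V. Conitzer, R. Freeman, N. Shah. Fair public decision making. *EC*, 2017.

[6] C. Dong, P. Lederer. Refined characterizations of approval-based committee scoring rules. *AAAI*, 2024.

[7] M. Dummett. *Voting Procedures*. Oxford University Press, 1984.

[8] E. Elkind, P. Faliszewski, P. Skowron, A. Slinko. Properties of multiwinner voting rules. *Social Choice and Welfare*, 2017.

[9] P. Faliszewski, P. Skowron, A. Slinko, N. Talmon. Multiwinner rules on paths from $k$-Borda to Chamberlin–Courant. *IJCAI*, 2017.

[10] P. Faliszewski, P. Skowron, A. Slinko, N. Talmon. Committee scoring rules: Axiomatic characterization and hierarchy. arXiv:1802.06483, 2018.

[11] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

[12] P. Fishburn, W. Gehrlein. Borda's rule, positional voting, and Condorcet's simple majority principle. *Public Choice*, 1976.

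[13] B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. *EC*, 2018.

[14] X. Jiang, L.-H. Lim, Y. Yao, Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 2011.

[15] M. Lackner, P. Skowron. Consistent approval-based multi-winner rules. *Journal of Economic Theory*, 2021.

[16] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[17] K. Munagala, Z. Shen, K. Wang. Optimal algorithms for multiwinner elections and the Chamberlin–Courant rule. *EC*, 2021.

[18] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 2009.

[19] G. Papasotiropoulos, Š. Schierreich. Consistent and proportional approval-based multiwinner rules. arXiv:2612.37812, 2026.

[20] P. Skowron, P. Faliszewski, A. Slinko. Axiomatic characterization of committee scoring rules. *Journal of Economic Theory*, 2019.

[21] J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica*, 1973.

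[22] T. N. Thiele. Om flerfoldsvalg. *Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger*, 1895.

[23] M. Vorsatz. Scoring rules on dichotomous preferences. *Social Choice and Welfare*, 2008.

[24] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 1975.

[25] W. Zwicker. The voters' paradox, spin, and the Borda count. *Mathematical Social Sciences*, 1991.

## A Appendix

*Proof of Proposition 2.1.* Suppose that $\mathcal R_f$ satisfies the axiom. Consider elections in which all voters rank $B=\{c_1,\dots,c_{k+1}\}$ on top. By monotonicity of $f$, some winner is contained in $B$. Put $\varphi(i)=f([k])-f([k+1]\setminus\{i\})\ge0$, so that $\varphi(k+1)=0$, and let $F=\sum_i\varphi(i)$. Then $B-c$ wins whenever $c$ has the lowest total $\varphi$-score in $B$.

Fix $j\in\{1,2\}$ and a rational $x$ with $j/(k+1)<x<1$. Let a fraction $x$ of the voters rank $c_1\succ\dots\succ c_{k+1}$. The remaining voters put $c_j$ in position $k+1$ and use the $k$ cyclic shifts of the rest of $B$ equally often. The average $\varphi$-score of $c_j$ is $x\varphi(j)$, and that of each other member of $B$ is at least $(1-x)F/k$.

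The axiom, applied to $\{c_1,\dots,c_j\}$, prevents $B-c_j$ from winning. So $x\varphi(j)>(1-x)F/k$. For $j=2$ this gives $\varphi(2)>0$. For $j=1$, letting $x$ tend to $1/(k+1)$ gives $\varphi(1)\ge F\ge\varphi(1)+\varphi(2)$, a contradiction. ∎

For Theorem 4.4 we need an estimate on $L$. Let $\mathrm{Lip}(\varphi)$ be the largest value of $|\varphi(W)-\varphi(W')|$ over adjacent committees.

**Lemma A.1.** *Every function $\varphi$ on committees satisfies $\mathrm{Lip}(\varphi)\le\mathrm{Lip}(L\varphi)/m$.*

*Proof.* Choose $W$ and $W'=W-a+b$ with $\varphi(W)-\varphi(W')=D=\mathrm{Lip}(\varphi)$. The transposition $\tau$ of $a$ and $b$ maps the neighbors of $W$ bijectively onto those of $W'$. Hence
$$L\varphi(W)-L\varphi(W')=\sum_{Y\text{ adjacent to }W}\big(D-\varphi(Y)+\varphi(\tau Y)\big).$$
Each term is nonnegative, since $Y$ and $\tau Y$ are equal or adjacent. The $m-2$ neighbors with $\tau Y=Y$ contribute $D$ each, and $Y=W'$ contributes $2D$. So the sum is at least $mD$. ∎

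*Proof of Theorem 4.4.* Put $\theta=\rho/(k+1)\le\frac12$ and $\varepsilon=(k+1)\theta^3$. Then $\theta^2\le\varepsilon$ and $k\varepsilon\le\rho^3/k$.

First consider one group, with weights $u$, and an arbitrary committee $Y$. Let $\Phi(Y)$ be the average ordinal PAV score that the group gives to $Y$, and let $\Psi(Y)=\ln u(Y)$. For a $(k+1)$-set $B$ and $c\in B$, the share $x^B_c=u(c)/u(B)$ is at most $\theta$. On $[0,\theta]$, the function $r(x)=-\ln(1-x)-x$ satisfies $0\le r\le\theta^2$ and $0\le r'\le2\theta$.

For $a\in Y$, $b\notin Y$ and $B=Y+b$, we have
$$\Psi(Y)-\Psi(Y-a+b)=x^B_a-x^B_b+r(x^B_a)-r(x^B_b). \tag{6}$$
Here $x^B_a-x^B_b$ is the group's Plurality margin per voter. So (2) yields
$$L(\Psi-\Phi)(Y)=\sum_{b\notin Y}\eta(Y,b),\qquad\text{where }\eta(Y,b)=\sum_{a\in Y}r(x^{Y+b}_a)-k\,r(x^{Y+b}_b).$$

Let $Y'=Y-c+d$ be adjacent to $Y$, and let $b\notin Y\cup Y'$. When we pass from $Y+b$ to $Y'+b$, the share of a common candidate $a$ changes by
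$$\frac{u(a)\,|u(d)-u(c)|}{u(Y+b)\,u(Y'+b)}\le\theta^2 .$$
Therefore $|\eta(Y,b)-\eta(Y',b)|\le(2k-1)\cdot2\theta^3+\theta^2\le5\varepsilon$. The two remaining terms concern the same set $B=Y\cup Y'$, and
$$|\eta(Y,d)-\eta(Y',c)|=(k+1)\,|r(x^B_c)-r(x^B_d)|\le(k+1)\varepsilon .$$
Adding up, $\mathrm{Lip}(L(\Psi-\Phi))\le5(m-k-1)\varepsilon+(k+1)\varepsilon\le5m\varepsilon$. By Lemma A.1, $\mathrm{Lip}(\Psi-\Phi)\le5\varepsilon$.

Now average over the groups. The winner $W$ maximizes $\sum_gq_g\Phi_g$, and $T$ is at most $k$ steps from $W$ in the Johnson graph. Hence
$$\sum_gq_g\Psi_g(T)-\sum_gq_g\Psi_g(W)\le5k\varepsilon\le5\rho^3/k,$$
which is the first inequality.

For the second, fix $b\notin W$ and let $B=W+b$. By (6) and the Lipschitz bound, each group has $\Phi(W)-\Phi(W-a+b)\le x^B_a-x^B_b+6\varepsilon$. Summing over $a\in W$ and averaging over the groups gives
$$0\le1-(k+1)\frac{n_E(b,W)}{n}+6k\varepsilon,$$
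and the claim follows from $k\varepsilon\le\rho^3/k$. ∎
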